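# A Randomized Persistence Filter with the Optimal Trade-off between Bottleneck and Wasserstein Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark pipelines such as PLACE reduce each persistence diagram to its $n$ most persistent points before embedding it, and this step is discontinuous. We ask whether a filter can enforce the same cap, leave diagrams with at most $n$ points unchanged, and be stable in the bottleneck and $1$-Wasserstein distances at once. With constants independent of $n$ this is impossible, even for randomized filters, and we determine the whole trade-off.

*(i)* A filter with Lipschitz constants $\Lambda\ge2$ in $W_p$ and $\Gamma\ge2$ in $W_q$, where $p\le q$, must satisfy
$$\Gamma\,\ln\Lambda\,\ln\min\{\Lambda,\Gamma\}\;\gtrsim\;\min\{q,\ln n\}/p .$$
*(ii)* An explicit filter, **TRIM** (**T**hresholding with **R**andomized **I**ndices and **M**arks), attains this bound up to absolute constants throughout the parameter range, in the expected time of a sort.

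*(iii)* In particular, the best constant that one filter can have in all Wasserstein distances is $\Theta\big(\ln n/(\ln\ln n)^2\big)$.

**Keywords:** persistent homology; cardinality filter; bottleneck distance; Wasserstein distance; random retraction; landmark embedding.

## 1 Introduction

A persistence diagram records the topological features of a point cloud or graph as a finite multiset of birth–death pairs. The data dictate its size, whereas embeddings with two-sided distortion bounds are built on the space $\mathcal D_n$ of diagrams with at most $n$ points (Mitra and Virk, 2024; Bate and García Pulido, 2022). The PLACE pipeline of Majhi et al. (2026) connects the two by keeping the $n=50$ most persistent points.

The stability bound of PLACE concerns diagrams that have already passed through this filter, which its authors list as a heuristic. The filter itself is unstable. Given $n+1$ well-separated bars of equal length, an arbitrarily small perturbation decides which bar disappears.

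A replacement has two kinds of stability to preserve. Uniform noise in the data is controlled in the bottleneck distance $d_{\mathcal B}$ (Cohen-Steiner et al., 2007), and $\ell_p$ noise in the filtration values is controlled in $W_p$ (Skraba and Turner, 2020). The PLACE embedding respects both ends of this scale. It is certified in $d_{\mathcal B}$, and as a sum of $1$-Lipschitz point features it is $1$-Lipschitz in $W_1$. We therefore ask:

> *How stable can a single cardinality filter be in $W_1$ and in $d_{\mathcal B}$ simultaneously?*

The bottleneck distance alone presents no difficulty. Shortening every bar symmetrically by the length of the $(n+1)$-st longest bar is $2$-Lipschitz in $d_{\mathcal B}$. But this *soft filter* erases $n+1$ equal bars and fixes any $n$ of them, so its $W_1$ constant is at least $n$. Stability in $W_1$ forces a filter to single out a few of the tied bars, and a small uniform perturbation can force it to choose different ones.

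This paper measures that conflict up to absolute constants. A bounded $W_1$ constant costs a bottleneck constant of order $\ln n$. A bounded bottleneck constant costs a power of $n$ in $W_1$. The best compromise has order $\ln n/(\ln\ln n)^2$.

### 1.1 Our Contribution and Organization

There are three results.

*(i)* We construct a two-parameter filter (Section 2) and bound its Lipschitz constants in all Wasserstein distances at once (Theorem 3.1).

*(ii)* We prove a lower bound for every randomized filter, including those that move or create points (Theorem 3.2). The proof uses only diagrams with at most $n+1$ points.

*(iii)* We show that the two bounds match for every pair of exponents and all sufficiently large target constants (Theorem 3.3 and Corollary 3.1).

Section 4 applies the filter to vectorizations. Appendix A states the standard facts we use.

### 1.2 Related Work

**Bounded-cardinality diagrams.** Without a cardinality bound, diagrams have no coarse embedding into Hilbert space in $d_{\mathcal B}$ (Bubenik and Wagner, 2020; Mitra and Virk, 2021). The recent linear embeddings of Bagchi et al. (2026) treat every $W_p$, with gauges on diagrams that depend on $n$. Sheehy and Sheth (2021) approximate a diagram using few distinct points with multiplicities. These works do not study the Lipschitz constants of a reduction to $\mathcal D_n$.

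**Thresholding and random retractions.** On vectors, the top-$n$ and soft filters are hard and soft thresholding at fixed sparsity (Liu and Barber, 2020). Sander et al. (2023) give differentiable relaxations of top-$n$ selection. Our notion of a randomized filter is the random retraction of Lipschitz extension theory (Lee and Naor, 2005; Ambrosio and Puglisi, 2020). That theory treats one metric at a time.

**Stable randomized selection.** Kumabe and Yoshida (2023) measure the stability of a randomized algorithm by transport between its output laws, as we do. They obtain size-independent $\ell_1$ constants for problems such as minimum spanning tree.

The closest work is that of Epasto et al. (2020). They select one near-maximal coordinate out of $d$, with sensitivity of order $\min\{p,\ln d\}$ from $\ell_p$ to total variation, and they show that the logarithm is needed at $p=\infty$. Step 2 of TRIM is modelled on their piecewise linear soft-max. Their lower bound does not apply to filters, since a filter can shrink many coordinates together: the soft filter has bottleneck constant $2$. To our knowledge, the trade-off in Table 1 has not been studied for diagrams or for sparse vectors.

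| Filter | Constant in $W_1$ | Constant in $d_{\mathcal B}$ |
|---|---|---|
| Top-$n$ filter | $\infty$ | $\infty$ |
| Soft filter | $\ge n$ | $\le 2$ |
| **TRIM**, tuned for $d_{\mathcal B}$ | $n^{\Theta(1/(\Gamma\ln\Gamma))}$ | any large constant $\Gamma$ |
| **TRIM**, balanced | $O(\ln n/(\ln\ln n)^2)$ | $\Theta(\ln n/(\ln\ln n)^2)$ |
| **TRIM**, tuned for $W_1$ | $O(1)$ | $\Theta(\ln n)$ |

*Table 1: Cardinality filters as $n\to\infty$. Each $\Theta$ entry is optimal among all filters, given the other entry in its row.*

## 2 Cardinality Caps and the TRIM Filter

Fix $L>0$ and $n\ge1$. Let $\mathcal D$ be the set of finite diagrams in $\{(b,d):0\le b<d\le L\}$. The distance $W_p(A,B)$ is the least $\ell_p$ norm of the costs of a partial matching. A matched pair costs its $\ell_\infty$ distance, and an unmatched point costs its *height* $(d-b)/2$. Thus $W_\infty=d_{\mathcal B}$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants only. We write $z_+=\max\{z,0\}$ and $\operatorname{clip}z=\min\{z_+,1\}$.

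**Definition 2.1 (Cap).** An *$n$-cap* $T$ assigns to each $A\in\mathcal D$ the law of a random diagram $T(A)\in\mathcal D_n$, with $T(A)=A$ whenever $A\in\mathcal D_n$. Its constant $\operatorname{Lip}_p(T)$ is the least $\Lambda\in[1,\infty]$ such that
$$\inf_{\text{couplings}}\ \mathbb E\,W_p\big(T(A),T(B)\big)\le\Lambda\,W_p(A,B)\qquad\text{for all }A,B\in\mathcal D .$$
For a family of random vectors $Y(x)$, define $\operatorname{Lip}_p(Y)$ in the same way, with $\ell_p$ in place of $W_p$.

A stable cap is automatically accurate. Comparing $A$ with a nearest element of $\mathcal D_n$ gives $\mathbb E\,W_p(T(A),A)\le(1+\operatorname{Lip}_p(T))\,W_p(A,\mathcal D_n)$.

Both of our bounds reduce to statements about vectors of heights.

**Lemma 2.1 (Reduction to heights).**

*(a)* Suppose random vectors $Y(x)$ are given for all $N$ and all $x\in[0,\infty)^N$, with laws that commute with permuting coordinates and appending zeros. Suppose that $0\le Y(x)\le x$, that $Y(x)$ has at most $n$ nonzero coordinates, and that $Y(x)=x$ when $x$ has at most $n$. Then there is an $n$-cap $T$ with $\operatorname{Lip}_p(T)\le1+\operatorname{Lip}_p(Y)$ for all $p$.

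*(b)* Let $T$ be an $n$-cap and $R>0$. There are random vectors $Y(x)\in[0,R]^{n+1}$, for $x\in[0,R]^{n+1}$, with $\operatorname{Lip}_p(Y)\le\operatorname{Lip}_p(T)$ for all $p$. Their laws commute with permutations, $Y(x)$ always has a zero coordinate, and $Y(x)=x$ when $x$ has one.

*Proof.* Write a point as $a=(c-x,c+x)$, with midpoint $c$ and height $x$. Then $\|a-a'\|_\infty=|c-c'|+|x-x'|$.

(a) Let $T$ keep the midpoints, replace the heights $x$ by $Y(x)$, and discard points of height zero. Index $A$ and $B$ along an optimal matching, giving each unmatched point a partner of height zero with the same midpoint. Then $\|c-c'\|_p$ and $\|x-x'\|_p$ are at most $W_p(A,B)$. Moreover,
$$W_p(T(A),T(B))\le\|c-c'\|_p+\|Y(x)-Y(x')\|_p .$$

(b) After rescaling the vectors, assume $2(n+1)R\le L$. Let $A_x$ be the diagram with midpoints $c_i=(2i-1)R$ and heights $x_i$. Place landmarks at $z_i=(c_i-R,c_i+R)$ and set
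$$\varphi_i(a)=(R-\|a-z_i\|_\infty)_+,\qquad \Psi_i(A)=\max_{a\in A}\varphi_i(a),\qquad \Psi_i(\emptyset)=0 .$$
These hats vanish on the diagonal, and at most one is positive at any point. Hence $\Psi(A)$ has a zero coordinate for every $A\in\mathcal D_n$. Also $\Psi(A_x)=x$.

The landmarks are at least $2R$ apart, so $\sum_i|\varphi_i(a)-\varphi_i(a')|\le\|a-a'\|_\infty$. For any matching, with diagonal partners included, $|\Psi_i(A)-\Psi_i(B)|$ is at most the largest value of $|\varphi_i(a)-\varphi_i(a')|$ over its pairs. Summing $p$-th powers, or taking maxima, shows that $\Psi$ is $1$-Lipschitz from $W_p$ to $\ell_p$. The map $x\mapsto A_x$ is also $1$-Lipschitz. Take $Y(x)=\pi^{-1}\Psi(T(A_{\pi x}))$, where $\pi$ is a uniform random permutation. ∎

**The filter.** Fix an integer $K\ge16$ and a real $H\ge2$, and put $m_k=K^k$. Sort $x\in[0,\infty)^N$ as $x_1^*\ge x_2^*\ge\cdots$, with the conventions $x_i^*=0$ for $i>N$ and $x_i^*=\infty$ for $i\le0$. Let $\theta=x^*_{n+1}$. If $\theta=0$, return $x$. Otherwise form block averages on both sides of the cutoff:
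$$\alpha_k=\frac1{m_k}\sum_{i=m_k}^{2m_k-1}x^*_{n+2-i},\qquad \beta_k=\frac1{m_k}\sum_{i=m_k}^{2m_k-1}x^*_{n+i}\qquad(k\ge0). \tag{2.1}$$

Here $\alpha_0=\beta_0=\theta$, the $\alpha_k$ are nondecreasing, and the $\beta_k$ are nonincreasing. We have $\alpha_k<\infty$ exactly when $2m_k\le n+2$. The last such index $J$ satisfies $J\le\ln n/\ln K$. An average lies between its extreme terms, so
$$x_i^*>\beta_k\Rightarrow i\le n+2m_k,\qquad x_i^*<\alpha_k\Rightarrow i>n+2-2m_k,\qquad x_i^*>\alpha_k\Rightarrow i<n+2-m_k. \tag{2.2}$$
The ratios $\rho_k=\beta_k/\alpha_k$ are nonincreasing, with $\rho_0=1$ and $\rho_k=0$ for $k>J$.

*Step 1 (choose how many points to remove).* Put
$$v_k=\max_{\delta\in\{0,1,2,\dots\}}\operatorname{clip}\Big(8\rho_{k+\delta}-2-\frac1{\delta+1}\Big). \tag{2.3}$$
This sequence is nonincreasing. It equals $1$ when $\rho_k\ge\frac12$ and $0$ when $\rho_k\le\frac14$. Toss independent coins with success probabilities $v_k^4$, and let $k$ be the largest successful index. Its law is
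$$\Pi_k=v_k^4\psi_k,\qquad \psi_k=\prod_{l>k}(1-v_l^4).$$
If $\Pi_k>0$, then $\rho_k>\frac14$ and $\rho_{k+1}<\frac12$. Set $M=2m_{k+1}$ and $t=\max\{\beta_{k+1},\alpha_k/2\}$. Then
$$\alpha_k\le4\theta,\qquad \alpha_k/2\le t\le\alpha_k,\qquad \beta_{k+1}\le t,\qquad 2t\le\alpha_{k+1}. \tag{2.4}$$

*Step 2 (choose a level).* Draw $\xi$ uniformly from $[0,1]$, and let $j\ge k$ be the largest index with $\alpha_j\le\alpha_kH^\xi$. Given $k$, its law is
$$P_{kj}=\frac{\ln\bar\alpha_{j+1}-\ln\bar\alpha_j}{\ln H},\qquad \bar\alpha_j=\min\{\alpha_j,H\alpha_k\}. \tag{2.5}$$
If $P_{kj}>0$, then $\alpha_j<H\alpha_k$ and the gap $g=\min\{\alpha_{j+1}-\alpha_j,\ \alpha_j\}$ is positive.

*Step 3 (mark and shrink).* Put each coordinate into a set $S$ independently, with probability $\sigma_j=\min\{1,K^{k+2-j}\}$. Let $s_i=\operatorname{clip}((x_i-\alpha_j)/g)$ for $i\in S$, and $s_i=1$ otherwise. Define
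$$y_i=\min\{x_i,\,2(x_i-t)_+\}\cdot(2s_i-1)_+,\qquad e_i=\min\{(1-2s_i)_+,\ \operatorname{clip}(x_i/t-1)\}. \tag{2.6}$$
Let $w=1$ if $\sigma_j=1$. Otherwise let $w=\big(M^{-1}\sum_{i=1}^{2M}e_i^*-1\big)_+\in[0,1]$, where $e^*$ is the decreasing rearrangement of $e$. Return $y$ with probability $w$. On rejection, redraw $S$ with the same $k$ and $j$.

In words, the filter deletes all points of height at most $t$ and a random sample of those of height at most $\alpha_j$. Ramps soften both cutoffs, and $w$ is a continuous test that the sample is large enough.

Below, $\mathbb E_S$ averages over the independent marks, before rejection. We use the notation
$$I_0=\{i:t<x_i<2t\},\qquad I=\{i:t<x_i<\alpha_j+g\},\qquad X=|S\cap I|,\qquad \bar m=K^{k+3}.$$
By (2.2) and (2.4),
$$|I_0|\le4m_{k+1},\qquad |I|\le4m_{j+1},\qquad \mathbb E_SX\le4\bar m. \tag{2.7}$$

**Proposition 2.1 (TRIM is a cap).** Suppose $\Pi_kP_{kj}>0$. Let $x^\circ$ keep the $n$ largest coordinates of $x$ and set the others to zero, with ties broken arbitrarily.

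*(a)* If $w>0$, then $y$ has at most $n$ nonzero coordinates.

*(b)* $\mathbb E_Sw\ge\frac12$.

*(c)* $\|y-x^\circ\|_r\le2\alpha_j(\bar m+X)^{1/r}$ for all $r\ge1$, and $\alpha_j\le4H\theta$.

*Proof.* If $\sigma_j=1$, every coordinate of size at most $\alpha_j$ is set to zero. Since $\alpha_j\ge\theta$, both (a) and (b) hold. So assume in these two parts that $\sigma_j<1$, that is, $j\ge k+3$.

(a) Only coordinates exceeding $t$ can survive, and by (2.2) there are at most $n+M$ of them. If $w>0$, more than $M$ coordinates have $e_i>0$. Each of these has $x_i>t$ and $y_i=0$.

(b) By (2.2) and (2.4), the coordinates of ranks $n+2-m_j,\dots,n+2-M$ lie in $[2t,\alpha_j]$. There are at least $m_j/2$ of them, and each marked one has $e_i=1$. The number marked is binomial with mean at least $K^{k+2}/2\ge4M$. By Chebyshev's inequality, it is at least $2M$ with probability at least $1-1/M$. On that event $w=1$.

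(c) A coordinate with $y_i\ne x_i^\circ$ is of one of three kinds:

- it is outside the top $n$ and exceeds $t$;
- it is in the top $n$ and is below $2t$;
- it belongs to $S\cap I$.

By (2.2), each of the first two kinds has at most $M$ members, and $2M\le\bar m$. In all three cases $x_i\le2\alpha_j$, and both $y_i$ and $x_i^\circ$ lie in $[0,x_i]$. Finally, $\alpha_j<H\alpha_k\le4H\theta$. ∎

The construction commutes with permutations and with appending zeros. Lemma 2.1(a) therefore turns it into an $n$-cap, denoted $T_{K,H}$. By part (b), sampling $T_{K,H}(A)$ takes $O(|A|\log|A|)$ expected arithmetic operations.

## 3 Stability Guarantees

### 3.1 Stability Bound

**Theorem 3.1 (Stability in all Wasserstein distances).** For every $r\in[1,\infty]$,
$$\operatorname{Lip}_r(T_{K,H})\;\lesssim\;K^{3/r}\Big(H\sqrt{Q_r}+\frac{Q_r}{\ln H}\Big),\qquad Q_r=1+\frac{\min\{r,\ln n\}}{\ln K}. \tag{3.1}$$

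*Proof.* By Lemma 2.1(a), it suffices to treat the vector filter on $[0,\infty)^N$. We take $r<\infty$. The case $r=\infty$ follows by letting $r\to\infty$ with $N$ fixed.

Let $f$ be $1$-Lipschitz on $\ell_r^N$. The expectation of $f$ at the output is
$$F=\sum_k\Pi_kF_k,\qquad F_k=\sum_jP_{kj}F_{kj},\qquad F_{kj}=\frac{\mathbb E_S[wf(y)]}{\mathbb E_Sw},$$
where terms of weight zero are omitted. By Lemma A.1, it is enough to bound the Lipschitz constant of $F$. Proposition 2.1, (2.7) and Jensen's inequality give
$$|F_{kj}-f(x^\circ)|\lesssim\alpha_j\bar m^{1/r},\qquad |f(y)-F_{kj}|\lesssim\alpha_j(\bar m+X)^{1/r}. \tag{3.2}$$

*Step 1 (reduction to a derivative).* Let $x$ move along a segment in the orthant with velocity $h$, where $\|h\|_r=1$. The support of $x$ is constant on the open segment. If it has at most $n$ elements, then $F=f$ on the segment and we are done. Otherwise $\theta>0$ on the open segment.

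The function $F$ is continuous wherever $\theta>0$. Indeed, the weights $\Pi_kP_{kj}$ are continuous, and $F_{kj}$ is continuous and bounded on the part of the segment where its weight is positive. At an endpoint with $\theta=0$, continuity follows from (3.2) and $\alpha_j\le4H\theta$.

For each $k,j,S$, the quantities in the construction are piecewise rational in the segment parameter, apart from the logarithms in (2.5). Remove finitely many parameter values so that every comparison in the construction has a constant outcome ($<$, $=$ or $>$) on each remaining interval. On these intervals $F$ is locally Lipschitz, so it suffices to bound its derivative $\dot F$ almost everywhere.

Since $\sum_k\dot\Pi_k=0$ and $\sum_j\dot P_{kj}=0$,
$$|\dot F|\le\sum_{k,j}\Pi_kP_{kj}|\dot F_{kj}|+\sum_{k,j}\Pi_k|\dot P_{kj}|\,|F_{kj}-f(x^\circ)|+\sum_k|\dot\Pi_k|\,|F_k-f(x^\circ)|. \tag{3.3}$$
Sorting is $1$-Lipschitz (Lemma A.2). Hölder's inequality then gives, for the finite block averages,
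$$|\dot\alpha_l|,\,|\dot\beta_l|\le m_l^{-1/r},\qquad\text{and so}\qquad |\dot t|\le m_k^{-1/r},\quad |\dot g|\le2m_j^{-1/r}. \tag{3.4}$$
Since $\sum_{i\ge1}K^{-i/r}\le r/\ln K$, we also have
$$\sum_{j=k}^JK^{(k-j)/r}\le\sum_{j=k}^J\sigma_j^{1/r}\le\min\Big\{J+1,\ 3+\frac r{\ln K}\Big\}\le3Q_r. \tag{3.5}$$

*Step 2 (fixed $k$ and $j$).* Put
$$V_0=\big\|(|h_i|+m_k^{-1/r})_{i\in I_0}\big\|_r,\qquad V=\big\|(|h_i|+m_j^{-1/r})_{i\in S\cap I}\big\|_r .$$
By (2.7), $V_0\le5K^{1/r}$ and $\sum_{i\in I}(|h_i|+m_j^{-1/r})^r\le5^rK$. Also $\mathbb E_S[\bar m+X\mid i\in S]\le6\bar m$. Taking $r$-th moments and applying Jensen's inequality,
$$\mathbb E_SV\lesssim(\sigma_jK)^{1/r},\qquad \mathbb E_S\big[V(\bar m+X)^{1/r}\big]\lesssim(\sigma_jK\bar m)^{1/r}. \tag{3.6}$$

We have $\dot s_i=0$ unless $i\in S$ and $\alpha_j<x_i<\alpha_j+g$. In that case $i\in I$, $x_i\le2\alpha_j$ and $|\dot s_i|\le3(|h_i|+m_j^{-1/r})/g$. Outside $I_0$, the first factor of $y_i$ in (2.6) is $0$ or $x_i$, and $\operatorname{clip}(x_i/t-1)$ is constant. Therefore
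$$\|\dot y\|_r\lesssim1+V_0+\frac{\alpha_j}gV,\qquad \|\dot e\|_r\lesssim\frac Vg+\frac{V_0}t,\qquad |\dot w|\le2M^{-1/r}\|\dot e\|_r .$$
The last inequality again uses sorting and Hölder's inequality.

The quotient rule and Proposition 2.1(b) give
$$|\dot F_{kj}|\le2\,\mathbb E_S\|\dot y\|_r+2\,\mathbb E_S\big[|\dot w|\,|f(y)-F_{kj}|\big].$$
Substitute (3.2) and (3.6), and use $\bar m/M\le K^2$ and $\alpha_j/t\le2H$. This yields
$$|\dot F_{kj}|\lesssim K^{3/r}\Big(H+\sigma_j^{1/r}\frac{\alpha_j}g\Big).$$

A small gap makes this bound large, but such a level is rarely chosen. Either $g=\alpha_j$, or $g=\alpha_{j+1}-\alpha_j$ and (2.5) gives $P_{kj}\le g/(\alpha_j\ln H)$. In both cases $P_{kj}\alpha_j/g\le P_{kj}+1/\ln H$. By (3.5), the first sum in (3.3) is $\lesssim K^{3/r}(H+Q_r/\ln H)$.

*Step 3 (the law of $j$).* Suppose $P_{kj}>0$. If $\alpha_{j+1}<H\alpha_k$, then (2.5) and (3.4) give
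$$\alpha_j|\dot P_{kj}|\le2m_j^{-1/r}/\ln H .$$
Only one index $j$ satisfies $\alpha_j<H\alpha_k\le\alpha_{j+1}$. For that index the bound has an additional term $Hm_k^{-1/r}/\ln H$. By (3.2) and (3.5), the second sum in (3.3) is $\lesssim K^{3/r}(Q_r+H)/\ln H$.

*Step 4 (the law of $k$).* By (3.2), $|F_k-f(x^\circ)|\lesssim H\theta K^{3/r}m_k^{1/r}$. Regard $\Pi_k$ as a polynomial in the variables $\eta_l=v_l^4$. It depends only on those with $l\ge k$, and $\sum_{k\le l}|\partial\Pi_k/\partial\eta_l|\le2\psi_l$. Hence
$$\sum_k|\dot\Pi_k|\,m_k^{1/r}\le8\sum_{l\in U}\psi_lv_l^3\,|\dot v_l|\,m_l^{1/r},\qquad U=\{l:0<v_l<1\}.$$

For $l\in U$, let $\delta_l$ attain the maximum in (2.3). By (3.4),
$$|\dot v_l|=8|\dot\rho_{l+\delta_l}|\le16\,m_{l+\delta_l}^{-1/r}/\theta .$$
Since $\psi_lv_l^3\le\Pi_l^{3/4}$ and $\sum_l\Pi_l=1$, Hölder's inequality gives
$$\theta\sum_k|\dot\Pi_k|\,m_k^{1/r}\lesssim\sum_{l\in U}\Pi_l^{3/4}K^{-\delta_l/r}\le\Big(\sum_{l\in U}K^{-4\delta_l/r}\Big)^{1/4}. \tag{3.7}$$

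The penalty $1/(\delta+1)$ in (2.3) controls this sum. The set $U$ is an interval of integers. If $l-1$ and $l$ both belong to $U$, then taking $\delta=\delta_l+1$ in the formula for $v_{l-1}$ gives
$$v_{l-1}-v_l\ge\frac1{\delta_l+1}-\frac1{\delta_l+2}\ge\frac1{(\delta_l+2)^2}.$$
Telescoping, and adding the term for the smallest element of $U$, we get $\sum_{l\in U}(\delta_l+2)^{-2}\le2$. Therefore
$$\sum_{l\in U}K^{-4\delta_l/r}\le2\sup_{\delta\ge0}(\delta+2)^2K^{-4\delta/r}\lesssim\Big(1+\frac r{\ln K}\Big)^2 .$$
The same sum is at most $|U|\le J$, so it is $\lesssim Q_r^2$. By (3.7), the third sum in (3.3) is $\lesssim K^{3/r}H\sqrt{Q_r}$.

Adding the three estimates proves (3.1). ∎

### 3.2 A Matching Lower Bound

We arrange $n+1$ bars in groups of rapidly increasing size and let each group oscillate so that it regularly meets the next one. When two groups have equal height, stability in $W_p$ prevents the cap from damaging the smaller group. Yet some bar must be missing at every moment. The cap must therefore keep restoring bars and removing others, and this movement bounds its $W_q$ constant from below.

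**Theorem 3.2 (Lower bound for all caps).** Let $1\le p\le q\le\infty$ with $p<\infty$, and let $\Lambda,\Gamma\ge2$. If an $n$-cap has $\operatorname{Lip}_p\le\Lambda$ and $\operatorname{Lip}_q\le\Gamma$, then
$$\Gamma\,\ln\Lambda\,\ln\min\{\Lambda,\Gamma\}\;\gtrsim\;\min\{q,\ln n\}/p .$$

*Proof.* The letters $H,K,J$ are chosen afresh in this proof. Put $\mu=\min\{\Lambda,\Gamma\}$, and let $H=2^B$ be the least power of two with $H\ge8(1+\mu)$. Set
$$K=\big\lceil(80H(\Lambda+1))^p\big\rceil,\qquad D=\lfloor64\Gamma\rfloor+1,\qquad J=BD .$$
Then $B\lesssim\ln\mu$, $\ln K\lesssim p\ln\Lambda$ and $D\lesssim\Gamma$. The theorem therefore follows by taking logarithms in
$$2K^J>\min\{n+1,\,2^q\}. \tag{3.8}$$
Suppose that (3.8) fails. Let $Y$ be given by Lemma 2.1(b) with $R=HD$.

*Step 1 (the oscillating input).* Partition the $n+1$ coordinates into groups $G_0,\dots,G_J$, with $|G_j|=K^j$ for $j<J$. These first $J$ groups contain at most $K^J$ coordinates in total, so $|G_J|\ge K^J$. Define
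$$\gamma_j=2^{\lfloor j/D\rfloor},\qquad u_0=D,\qquad u_{j+1}=u_j+\gamma_j .$$
Then $u_j\ge D\gamma_j$, $u_J=HD$, and $\gamma_j\le H/2$ for $j<J$.

At times $\tau=0,1,\dots,4H$, give the coordinates in $G_j$, for $j<J$, the value
$$x_i(\tau)=u_j+\operatorname{dist}(\tau-u_j,\ 2\gamma_j\mathbb Z)\in[u_j,u_{j+1}].$$
The coordinates in $G_J$ stay at $u_J$. At most $2^q$ coordinates move, each by at most $1$ per step. Thus $\|x(\tau+1)-x(\tau)\|_q\le2$.

By Lemma A.1, there is a process $(Y^\tau)$ in which $Y^\tau$ has the law of $Y(x(\tau))$, and whose length satisfies
$$\mathbb E\,\mathcal L\le8H\Gamma,\qquad \mathcal L:=\sum_{\tau<4H}\|Y^{\tau+1}-Y^\tau\|_\infty. \tag{3.9}$$

The smallest coordinate of $x(\tau)$ is at most $2D$. Setting it to zero gives a vector fixed by $Y$. Comparing with that vector in $\ell_p$ and in $\ell_q$, we obtain
$$\mathbb E\|Y^\tau-x(\tau)\|_p\le2D(\Lambda+1),\qquad \mathbb E\|Y^\tau-x(\tau)\|_\infty\le2D(\mu+1). \tag{3.10}$$

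*Step 2 (a group tied with a larger one is nearly intact).* For $j<J$, call $G_j$ *protected* at time $\tau$ if $\tau\equiv u_{j+1}\pmod{4\gamma_j}$. At such a time $G_j$ has height $u_{j+1}$. So does $G_{j+1}$, because it is either the stationary group or has period $2\gamma_{j+1}$ dividing $4\gamma_j$.

Let $E_\tau$ be the union of the protected groups. Since $|G_{j+1}|\ge K|G_j|$, the set $E_\tau$ occupies at most a fraction $1/K$ of each level set of $x(\tau)$. Let $\pi$ be uniform among the permutations fixing $x(\tau)$. For every vector $z$,
$$\mathbb E_\pi\max_{i\in E_\tau}|(\pi z)_i|\le\Big(\mathbb E_\pi\sum_{i\in E_\tau}|(\pi z)_i|^p\Big)^{1/p}\le K^{-1/p}\|z\|_p .$$
The law of $Y^\tau-x(\tau)$ is invariant under these permutations. With (3.10), this gives
$$\mathbb E\max_{i\in E_\tau}|Y_i^\tau-x_i(\tau)|\le\frac D{40H}.$$

Let $\mathcal G$ be the event that all these maxima, over all $\tau$, are at most $D/2$. Markov's inequality and a union bound over the $4H+1\le5H$ times give $\mathbb P(\mathcal G)\ge\frac34$.

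*Step 3 (each deletion is undone quickly).* Call $\tau$ *active* if $Y^\tau$ has a zero coordinate outside $G_J$. Some coordinate is always zero, and a zero in $G_J$ forces $\|Y^\tau-x(\tau)\|_\infty\ge HD$. By (3.10), each time is active with probability at least $\frac34$.

Work on $\mathcal G$. Let $\tau<2H$ be active, with $Y_i^\tau=0$ for some $i\in G_j$, $j<J$. This group is protected at some time $\tau'\in(\tau,\tau+4\gamma_j]$, and $\tau'\le4H$. At that time
$$Y_i^{\tau'}\ge u_{j+1}-\frac D2\ge\frac{D\gamma_j}2\ge\frac D8(\tau'-\tau).$$
So the process has length at least $D(\tau'-\tau)/8$ between times $\tau$ and $\tau'$.

Apply this to the first active time below $2H$, then to the first such time at or after $\tau'$, and so on. The resulting intervals $[\tau,\tau')$ are disjoint and cover all active times below $2H$. Hence
$$\mathbb E\,\mathcal L\ge\frac D8\sum_{\tau<2H}\mathbb P(\mathcal G\cap\{\tau\text{ is active}\})\ge\frac D8\cdot2H\cdot\frac12=\frac{DH}8 .$$
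With (3.9) this gives $D\le64\Gamma$, contrary to the choice of $D$. ∎

### 3.3 The Optimal Trade-off

**Theorem 3.3 (Attainable pairs of constants).** There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, let $1\le p\le q\le\infty$ with $p<\infty$, and let $\Lambda,\Gamma\ge C$. Put
$$\kappa=\min\{q,\ln n\}/p,\qquad \Xi=\Gamma\,\ln\Lambda\,\ln\min\{\Lambda,\Gamma\}.$$

*(a)* If $\Xi<c\kappa$, no $n$-cap has both $\operatorname{Lip}_p\le\Lambda$ and $\operatorname{Lip}_q\le\Gamma$.

*(b)* If $\Xi\ge C\kappa$, some $T_{K,H}$ has both. It also has $\operatorname{Lip}_r\le\max\{\Lambda,\Gamma\}$ for every $r\in[p,q]$.

*Proof.* Part (a) is Theorem 3.2. For (b), put $\mu=\min\{\Lambda,\Gamma\}$ and choose
$$K=\big\lceil\min\{\Lambda^{p/12},16^q\}\big\rceil,\qquad H=\mu^{1/4}.$$
For large $C$ these parameters are admissible. They satisfy $K^{3/p}\le8\Lambda^{1/4}$ and $K^{3/q}\lesssim1$.

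Either $\ln K\ge q$ or $\ln K\ge(p\ln\Lambda)/12$. In both cases,
$$Q_p\le2,\qquad Q_q\le2+\frac{12\kappa}{\ln\Lambda}\le2+\frac{12\,\Gamma\ln\mu}C .$$
Theorem 3.1 now gives
$$\operatorname{Lip}_p\lesssim\Lambda^{1/2},\qquad \operatorname{Lip}_q\lesssim\Gamma^{3/4}\sqrt{\ln\Gamma}+\Gamma/C .$$
When $C$ is large, these bounds are at most $\Lambda$ and $\Gamma$ respectively.

Finally, let $r\in[p,q]$. If $r\le\ln K$, then $Q_r\le2$ and $K^{3/r}\le K^{3/p}$, so the first bound applies to $r$. If $r>\ln K$, then $K^{3/r}\le e^3$ and $Q_r\le Q_q$, so the second applies. ∎

**Corollary 3.1 (One filter for a range of distances).** With $\kappa$ as above, and the infimum taken over all $n$-caps,
$$\inf_T\ \sup_{p\le r\le q}\operatorname{Lip}_r(T)\;\asymp\;1+\frac\kappa{\ln^2(2+\kappa)} .$$
In particular, for $n\ge16$,
$$\inf_T\max\{\operatorname{Lip}_1(T),\operatorname{Lip}_\infty(T)\}\;\asymp\;\inf_T\sup_{1\le r\le\infty}\operatorname{Lip}_r(T)\;\asymp\;\frac{\ln n}{(\ln\ln n)^2}.$$

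*Proof.* Take $\Lambda=\Gamma$ in Theorem 3.3. The threshold becomes $\Lambda\ln^2\Lambda\asymp\kappa$, subject to $\Lambda\ge C$. The lower bound uses only the two endpoint exponents, together with $\operatorname{Lip}_r\ge1$. ∎

**Remark 3.1 (The two ends of the curve).** Take $p=1$ and $q=\infty$, and let $n\to\infty$. For fixed $\Lambda\ge C$, the least attainable $\Gamma$ has order $\ln n/\ln^2\Lambda$. For fixed $\Gamma\ge C$, the least attainable $\Lambda$ satisfies $\ln\Lambda\asymp\ln n/(\Gamma\ln\Gamma)$. These are the two tuned rows of Table 1.

## 4 Capped Vectorizations

**Corollary 4.1 (Extension to all diagrams).** Let $\Phi$ map $\mathcal D_n$ into a normed space, and put $\bar\Phi(A)=\mathbb E\,\Phi(T_{16,2}(A))$ for $A\in\mathcal D$. Then $\bar\Phi=\Phi$ on $\mathcal D_n$. For every $r\in[1,\infty]$, the $W_r$-Lipschitz constant of $\bar\Phi$ is $O(1+\min\{r,\ln n\})$ times that of $\Phi$.

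*Proof.* The expectation is a finite sum. For any coupling,
$$\|\bar\Phi(A)-\bar\Phi(B)\|\le\mathbb E\,\|\Phi(T_{16,2}(A))-\Phi(T_{16,2}(B))\|.$$
Now apply Theorem 3.1 with $K=16$ and $H=2$. ∎

By Theorem 3.2, every cap with bounded $W_1$ constant has $\operatorname{Lip}_r$ of order at least $\min\{r,\ln n\}$. Among such caps, the single filter $T_{16,2}$ therefore has the optimal order at every exponent.

**Remark 4.1 (PLACE).** On $\mathcal D_n$, the PLACE embedding is $1$-Lipschitz in $W_1$ and $n$-Lipschitz in $d_{\mathcal B}$ (for the latter, see Majhi et al., 2026, Proposition 2.1). Its extension $\bar\Phi$ is deterministic and has the same dimension. On diagrams of any size, it has constants $O(1)$ in $W_1$ and $O(n\ln(n+1))$ in $d_{\mathcal B}$.

**Limitations.**

- The absolute constants are not optimized, and we have not tested TRIM on data.
- Stability is measured under a coupling that may depend on the two diagrams and on the exponent. This strengthens the lower bound, but the upper bound does not assert stability under one shared random seed.
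- The lower bound concerns diagram-valued filters. A particular vectorization may have better extensions than those obtained from a cap.

**Future work.** We do not know whether a shared seed can attain the same trade-off. It is also open whether linear extension operators with signed weights can beat Theorem 3.2, whose proof needs probability measures to construct the process $(Y^\tau)$.

## Appendix A Auxiliary results

**Lemma A.1 (Duality and gluing; Villani, 2009, Chapters 1, 4 and 5).** For compactly supported probability measures $\nu,\nu'$ on a finite-dimensional normed space,
$$\min_{Z\sim\nu,\ Z'\sim\nu'}\mathbb E\|Z-Z'\|=\sup_{f\ 1\text{-Lipschitz}}\Big(\int f\,d\nu-\int f\,d\nu'\Big).$$
Given such measures $\nu_0,\dots,\nu_m$ and a coupling of each consecutive pair, there is a process $(Z_0,\dots,Z_m)$ realizing all these couplings.

**Lemma A.2 (Sorting).** For $x,x'\in\mathbb R^N$ and $1\le r\le\infty$, the decreasing rearrangements satisfy $\|x^*-x'^*\|_r\le\|x-x'\|_r$.

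*Proof.* For finite $r$, convexity of $|\cdot|^r$ shows that uncrossing two oppositely ordered pairs does not increase the cost of a matching. The case $r=\infty$ follows by taking a limit. ∎

## References

- L. Ambrosio and D. Puglisi (2020). Linear extension operators between spaces of Lipschitz maps and optimal transport. *J. Reine Angew. Math.* 764.
- P. Bagchi, S. Majhi, A. Mitra, G. Shiu and Ž. Virk (2026). TEMPLE: Coarse and uniform local linear embeddings of persistence measures, and which windows detect a difference. arXiv:2612.06154.
- D. Bate and A. L. García Pulido (2022). Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. arXiv:2212.01280.
- P. Bubenik and A. Wagner (2020). Embeddings of persistence diagrams into Hilbert spaces. *J. Appl. Comput. Topol.* 4.
- D. Cohen-Steiner, H. Edelsbrunner and J. Harer (2007). Stability of persistence diagrams. *Discrete Comput. Geom.* 37.
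- A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis (2020). Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450.
- S. Kumabe and Y. Yoshida (2023). Lipschitz continuous algorithms for graph problems. *FOCS*. arXiv:2211.04674.
- J. R. Lee and A. Naor (2005). Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.
- H. Liu and R. F. Barber (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9. arXiv:1804.08841.
- S. Majhi, A. Mitra, Ž. Virk and P. Bagchi (2026). A closed-form persistence-landmark pipeline for certified point-cloud and graph classification. arXiv:2605.02836.
- A. Mitra and Ž. Virk (2021). The space of persistence diagrams on $n$ points coarsely embeds into Hilbert space. *Proc. Amer. Math. Soc.* 149.
- A. Mitra and Ž. Virk (2024). Geometric embeddings of spaces of persistence diagrams with explicit distortions. arXiv:2401.05298.
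- M. E. Sander, J. Puigcerver, J. Djolonga, G. Peyré and M. Blondel (2023). Fast, differentiable and sparse top-$k$: a convex analysis perspective. arXiv:2302.01425.
- D. R. Sheehy and S. Sheth (2021). Sketching persistence diagrams. *SoCG*.
- P. Skraba and K. Turner (2020). Wasserstein stability for persistence diagrams. arXiv:2006.16824.
- C. Villani (2009). *Optimal Transport: Old and New*. Springer.
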